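\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}

\title{When vertex cover control of anti-coordination network games is feasible: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the vertex cover policy that Eksin and Paarporn designed to steer learning players in a network game to maximum anti-coordination. Their main theorem asserts that the policy is feasible. We give a short proof that reads the constraints of the covering program as best response inequalities at one target profile. It uses neither the convergence of learning nor the optimality of the cover. It does require that no uncontrolled player be indifferent at the target. This condition is absent from the original statement, and we show that it is necessary as well as sufficient. Controlling the indifferent players too makes the policy feasible on every undirected network, for all positive payoff constants. We also give short proofs of the accompanying convergence theorem, and of the optimality of the policy when all players decide in the first round.
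\end{abstract}

\section{Introduction}

Players who gain by acting differently from their neighbors need not learn to do so on every link of a network. A planner who can dictate some actions may then try to remove the remaining conflicts. The difficulty is that the other players react. Forcing one player to yield can tempt a neighbor who had yielded to stop doing so.

Eksin and Paarporn \cite{EP} formulate this problem for players who learn by eliminating dominated actions. They prove that learning stops within $n$ rounds, where $n$ is the number of players \cite[Theorem 1]{EP}. Their main control result is that a policy built from a vertex cover of the remaining conflicts removes all of them permanently \cite[Theorem 2]{EP}. A budgeted version of the problem is studied in \cite{DE}. Equilibria and convergence times of uncontrolled anti-coordination dynamics are treated in \cite{Qiu}, and the choice of players to control in supermodular games in \cite{CDF}. We know of no proof of the feasibility theorem other than that of Eksin and Paarporn. All numbering and comparisons below refer to their arXiv text. We have not compared it with the later journal version.

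In this paper, we prove the feasibility theorem by a single check at the profile that the policy aims for. The idea that this profile repeats forever is from \cite{EP}, where it is verified by sorting the players into five classes according to their past actions and their roles in the covering program. We observe that the past is irrelevant. Written in terms of the target, the constraints of the program already say that every uncontrolled player is best responding. This is in the spirit of the correspondence between independent sets and equilibria in public goods games \cite{BK}.

After describing the game and the dynamics (Sections \ref{sec:model} and \ref{sec:learning}), we recover the convergence theorem from a nested sequence of boxes (Section \ref{sec:convergence}). The feasibility proof is independent of that section. It shows that the policy is feasible exactly when no uncontrolled player is indifferent at the target, and that controlling the indifferent players repairs it otherwise (Theorem \ref{thm:main}). It therefore covers every instance in which the original statement is true. A six-player tree shows that the exception occurs (Example \ref{ex:tie}).

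\section{The network game}\label{sec:model}

The players $\N=\{1,\dots,n\}$ are the vertices of a simple undirected graph with edge set $\E$. Player $i$ has neighbors $\N_i$, a constant $c_i>0$, and an action $a_i\in[0,1]$. Its \emph{load} and its utility at the profile $a$ are
\begin{equation}\label{eq:utility}
\ell_i(a)=c_i\sum_{j\in\N_i}a_j,\qquad u_i(a)=a_i\bigl(1-\ell_i(a)\bigr).
\end{equation}
The game of \cite{EP} is the case of a bipartite graph with one constant for each side. We do not need this restriction.

\section{Learning dynamics}\label{sec:learning}

Fix $\epsilon\in(0,1)$. A player is \emph{undecided} if it plays $\epsilon$, and \emph{decided} if it plays $0$ or $1$. Floors and ceilings of profiles are taken coordinatewise.

\begin{algorithm}[Local learning \cite{EP}]\label{alg}
Start from $a^0=(\epsilon,\dots,\epsilon)$ and set $a^{k+1}=\Phi(a^k)$, where
\begin{equation}\label{eq:update}
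\Phi(a)_i=\begin{cases}
1&\text{if }\ell_i(\lceil a\rceil)<1,\\
0&\text{if }\ell_i(\lfloor a\rfloor)>1,\\
\epsilon&\text{otherwise.}
\end{cases}
\end{equation}
\end{algorithm}

Rounding does not change a binary profile. At such a profile, a player responds with $1$, $\epsilon$ or $0$ according as its load is below, equal to or above $1$.

\section{Convergence of learning}\label{sec:convergence}

\subsection{Preliminaries}

A profile is a \emph{Nash equilibrium} if no player gains by changing its own action. By \eqref{eq:utility}, a player who plays $0$ in a Nash equilibrium has load at least $1$.

\begin{definition}[Iterated elimination]
Let $A=\prod_iA_i$ be a set of profiles. Action $p$ of player $i$ \emph{strictly dominates} action $q$ on $A$ if $p$ pays more than $q$ whenever each other player $j$ acts in $A_j$. Put $A^0=[0,1]^n$. Obtain $A_i^{k+1}$ from $A_i^k$ by deleting every action that is strictly dominated on $A^k$ by a member of $A_i^k$. The actions in $\bigcap_kA_i^k$ \emph{survive}.
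\end{definition}

\subsection{Convergence}

The next statement is Theorem 1 of \cite{EP}.

\begin{theorem}\label{thm:convergence}
In Algorithm \ref{alg}, $a^k=a^n$ for all $k\ge n$. If player $i$ is decided at time $n$, then $a_i^n$ is its only surviving action. If it is undecided, then all its actions survive. If every player is decided, then $a^n$ is a Nash equilibrium.
\end{theorem}

The proof, in Appendix \ref{app:convergence}, treats $\epsilon$ as the interval $[0,1]$, so that $\Phi$ becomes an inclusion-preserving map on the faces of a cube. This is the standard monotonicity argument for ternary simulation of circuits; see \cite{Malik}. Bounding the undominated actions by responses to extreme profiles is also classical \cite{MR,Zimper}, and is used in \cite{EP}.

\section{Control by a vertex cover}\label{sec:control}

A \emph{policy} specifies, for each $t\ge0$, a set $\X^t\subseteq\N$ of controlled players and a forced action $\delta_i^t\in\{0,1\}$ for each of them. Starting from $y^0=(\epsilon,\dots,\epsilon)$, play now evolves by
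\[
a_i^t=\begin{cases}\delta_i^t&\text{if }i\in\X^t,\\ y_i^t&\text{otherwise,}\end{cases}
\qquad y^{t+1}=\Phi(a^t).
\]

\begin{definition}[Dynamic control problem \cite{EP}]
A profile achieves \emph{maximum anti-coordination} if it is binary and no two neighbors both play $1$. A policy is \emph{feasible} if $a^t$ achieves maximum anti-coordination for every $t\ge n$. A feasible policy is \emph{optimal} if, among feasible policies, it minimizes
\[
J=\frac1n\sum_{t=1}^n|\X^t|+\lim_{m\to\infty}\frac1m\sum_{t=n+1}^m|\X^t|.
\]
\end{definition}

We now recall the policy of \cite{EP}. Let $y$ be the profile reached at time $n$ without control. Let $\N^n=\{i:y_i\ne0\}$, and let $\E^n$ be the set of edges with both ends in $\N^n$. For $\lambda\ge0$, the covering program is
\begin{align}
\min_{x,\rho}\ &\sum_{i\in\N^n}x_i+\lambda\sum_{i\notin\N^n}\rho_i\label{eq:program}\\
\text{s.t. }&x_i+x_j\ge1,\qquad (i,j)\in\E^n,\label{eq:cover}\\
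&\ell_i(\lceil y\rceil-x)\ge1-\rho_i,\qquad i\notin\N^n.\label{eq:slack}
\end{align}
Here $x\in\{0,1\}^n$ vanishes outside $\N^n$, and $\rho_i\ge0$. Given $(x,\rho)$ satisfying the constraints, put
\[
C=\{i:x_i=1\},\qquad R=\{i\notin\N^n:\rho_i>0\}.
\]
We call $b=\lceil y\rceil-x$ the \emph{target}. It is the indicator vector of $\N^n\setminus C$.

\begin{definition}[Vertex cover policy]\label{def:policy}
The policy $\Pi_v$ controls nobody before time $n$. At time $n$, it forces the players in $C$ to $0$ and the undecided players outside $C$ to $1$. At every later time it holds the players in $H$ at $0$, where $H=\emptyset$ if $b$ is a Nash equilibrium, and $H=C\cup R$ otherwise.
\end{definition}

The players outside $H$ who are indifferent at the target form the set
\[
T=\{i\notin H:\ell_i(b)=1\}.
\]
Since $b$ is binary, $T$ is empty whenever no $1/c_i$ is an integer. Let $\Pi_v^+$ be the policy that agrees with $\Pi_v$ up to time $n$ and then holds $H\cup T$ at $0$. The two policies coincide when $T=\emptyset$.

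\begin{theorem}\label{thm:main}
Let $(x,\rho)$ satisfy the constraints of \eqref{eq:program}, optimally or not. Then $\Pi_v^+$ is feasible, and it produces $a^t=b$ for all $t\ge n$. The policy $\Pi_v$ is feasible if and only if $T=\emptyset$.
\end{theorem}

\begin{IEEEproof}
The control at time $n$ gives $a^n=b$, which achieves maximum anti-coordination by \eqref{eq:cover}. Suppose that $a^t=b$ under $\Pi_v^+$ for some $t\ge n$, and consider the next action of player $i$.

If $b_i=1$, then $\ell_i(b)=0$ and $i$ is not held, so $i$ plays $1$.

If $b_i=0$, then either $i$ is held at $0$, or $\ell_i(b)\ge1$. Indeed, this is the equilibrium inequality if $b$ is a Nash equilibrium. Otherwise a player who is not held lies outside $C\cup R$, and it is \eqref{eq:slack} with $\rho_i=0$. A player who is not held also lies outside $T$, so the inequality is strict and $i$ plays $0$.

Thus $a^{t+1}=b$, and $\Pi_v^+$ is feasible. So is $\Pi_v$ if $T=\emptyset$. If instead $i\in T$, then $a_i^{n+1}=\epsilon$ under $\Pi_v$, which is therefore infeasible.
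\end{IEEEproof}

For comparison, the proof in \cite{EP} splits $\N^n$ into three classes and its complement into two. It identifies $R$ with the set of players outside $\N^n$ whose load is below $1$, which requires the slacks to be minimal. It then treats the times after $n+1$ in a separate step. The zero-load observation appears there for the formerly undecided players. Applying it to every player with $b_i=1$ removes the need to ask what anyone played before. The proof above uses no property of $y$, and uses \eqref{eq:slack} only as an inequality. In particular, any vertex cover of $(\N^n,\E^n)$ can be used, with $\rho_i=\max\{0,1-\ell_i(b)\}$.

Theorem 2 of \cite{EP} asserts the feasibility of $\Pi_v$ for optimal $(x,\rho)$, with no condition on $T$. Its proof considers loads below and above $1$, but not loads equal to $1$. The following instance of the original model shows that this case cannot be ignored.

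\begin{example}[An indifferent player]\label{ex:tie}
Take the tree with sides $\{1,2,3\}$ and $\{4,5,6\}$ and edges
\[
(1,4),\ (1,5),\ (1,6),\ (2,4),\ (3,4).
\]
Let the constant be $1/2$ on the first side and $1/4$ on the second. Players $2,\dots,6$ choose $1$ in the first round, and player $1$ chooses $0$ in the second. Hence $y=(0,1,1,1,1,1)$ and $\E^n=\{(2,4),(3,4)\}$. For $\lambda>0$, the unique optimum of \eqref{eq:program} has $C=\{4\}$ and $\rho_1=0$. The target is $b=(0,1,1,0,1,1)$, and $\ell_1(b)=1$. Player $1$ is not controlled by $\Pi_v$, so it plays $\epsilon$ at time $n+1$ and feasibility fails. The policy $\Pi_v^+$ holds players $1$ and $4$ at $0$, and is feasible.
\end{example}

\begin{remark}[Breaking ties]
The best response formula of \cite{EP}, unlike its algorithm, resolves indifference in favor of $0$. Suppose the algorithm is changed to match, by writing $\ge$ in the second line of \eqref{eq:update}. The proof of Theorem \ref{thm:main} then needs no strict inequality, and shows that $\Pi_v$ is feasible without any condition on $T$.
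\end{remark}

\begin{remark}[The equilibrium test]
In \cite{EP}, the equilibrium test of Definition \ref{def:policy} is applied to the profile $b'$ obtained at time $n+1$ by holding $C\cup R$. This does not affect the criterion for $\Pi_v$. If no player outside $C\cup R$ has load $1$ at $b$, the induction step above, with $C\cup R$ held, gives $b'=b$. If some such player has load $1$, it belongs to $T$ and plays $\epsilon$ at time $n+1$, whatever the outcome of the test.
\end{remark}

We also recover the optimality statement \cite[Corollary 1]{EP}, which is proved in Appendix \ref{app:optimal}.

\begin{corollary}\label{cor:optimal}
Suppose that every player decides in the first round of Algorithm \ref{alg}, and that $(x,\rho)$ is optimal for \eqref{eq:program}. Then $\Pi_v$ is an optimal policy.
\end{corollary}

\section{Conclusion}

The constraints of the covering program make the target action a best response for every uncontrolled player. The learning rule reproduces that action precisely when it is the only best response. The vertex cover policy is therefore feasible exactly when no uncontrolled player is indifferent, and holding the indifferent players at $0$ restores feasibility in all other cases.

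\appendices

\section{Proof of Theorem \ref{thm:convergence}}\label{app:convergence}

Identify a profile $a\in\{0,\epsilon,1\}^n$ with the box
\[
B(a)=\prod_i\bigl[\lfloor a_i\rfloor,\lceil a_i\rceil\bigr],
\]
which is a face of $[0,1]^n$. On this box, $\ell_i$ is smallest at $\lfloor a\rfloor$ and largest at $\lceil a\rceil$. Hence
\begin{equation}\label{eq:box}
\Phi(a)_i=\begin{cases}
1&\text{if }\ell_i<1\text{ throughout }B(a),\\
0&\text{if }\ell_i>1\text{ throughout }B(a),\\
\epsilon&\text{otherwise.}
\end{cases}
\end{equation}
The first two conditions pass to smaller boxes, so $\Phi$ preserves inclusion. As $B(a^0)$ is the whole cube, the boxes $B(a^k)$ are nested. Each strict inclusion lowers the dimension, and after one equality the sequence is constant. Thus $a^k=a^n$ for $k\ge n$.

By \eqref{eq:utility}, $p$ strictly dominates $q$ on $B(a^k)$ exactly when $(p-q)(1-\ell_i)>0$ throughout that box. So in the first two cases of \eqref{eq:box}, $a_i^{k+1}$ dominates every other action, and by nesting it lies in the $i$th side of $B(a^k)$. In the third case, no action dominates another. One round of elimination therefore takes $B(a^k)$ to $B(a^{k+1})$. Hence $A^k=B(a^k)$ for all $k$, which identifies the surviving actions.

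If $a^n$ is binary, then each $a_i^n=a_i^{n+1}$ dominates every other action on $B(a^n)=\{a^n\}$, so $a^n$ is a Nash equilibrium.\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:optimal}}\label{app:optimal}

Nobody can choose $0$ in the first round, because $\lfloor a^0\rfloor=0$. The hypothesis therefore says that $c_i|\N_i|<1$ for all $i$. All loads are then below $1$, so $T=\emptyset$, and every uncontrolled player plays $1$ at every time $t\ge1$.

Let $\tau$ be the minimum size of a vertex cover of the network. Under any feasible policy, $\X^t$ must be a vertex cover for each $t\ge n$, so $J\ge\tau/n+\tau$. Since $y=(1,\dots,1)$, the program \eqref{eq:program} gives $|C|=\tau$ and $R=\emptyset$. Thus $\Pi_v$ controls nobody before time $n$ and at most $\tau$ players from then on. It is feasible by Theorem \ref{thm:main}, and so it attains the bound.\hfill$\blacksquare$

\end{document}
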